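# How Many Particles Does Divide-and-Conquer Sequential Monte Carlo Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove non-asymptotic error bounds for Divide-and-Conquer Sequential Monte Carlo that show how the number of particles $N$ must grow with the tree. Suppose first that the importance weights are only bounded, by $\Omega\ge2$. On a complete binary tree with $n$ leaves, $n^{\log_2\Omega}$ particles are then necessary and sufficient in the worst case, up to logarithmic factors. The best previous guarantee required $n^{4+2\log_2\Omega}$. Under a stability condition we determine the worst-case error on every tree, up to a constant factor. It is $\min\{1,\sqrt{D/N}+B/N\}$, where $D$ is the height of the tree and $B$ is the root value of the recursion $B_t=1+(\sum_{c}B_c^2)^{1/2}$, the sum running over the children of $t$. We deduce exact consistency thresholds for state-space models and hierarchical models.

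**Keywords:** Concentration inequalities, Graphical models, Hierarchical models, Particle filters, Spectral independence

## 1 Introduction

Sequential Monte Carlo (SMC) approximates a sequence of distributions by repeatedly resampling, extending and reweighting a population of $N$ particles. The Divide-and-Conquer SMC (D&C-SMC) algorithm of Lindsten et al. (2017) replaces the sequence by a tree. Independent populations start at the leaves and are merged on the way to the root.

Lindsten et al. proved that, with bounded weights and a fixed tree, the estimates converge in probability as $N\to\infty$. The method is intended for large trees, however, and is often run with fewer particles than nodes. A limit theorem for a fixed tree does not say whether this is justified.

We strengthen their consistency result to exponential inequalities that depend explicitly on the tree, and we prove corresponding lower bounds. Two effects appear. The random fluctuation, of order $N^{-1/2}$, is governed by the height of the tree. The bias caused by normalizing the weights, of order $N^{-1}$, adds up linearly along branches and in Euclidean norm across them. For stable models on wide, shallow trees, the required population is therefore about the square root of the number of nodes.

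The upper bounds come from one construction. Each node first receives a very large population, and particles are deleted at random until $N$ remain. This interpolates between the exact target and the output of the algorithm. Deletions run simultaneously in different branches, at rates adapted to the tree, so the effects of many nodes can be bounded together.

Section 2 describes the algorithm and earlier work. Section 3 states the general results, Section 4 applies them to two classes of graphical models, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Background and problem formulation

### 2.1 Problem formulation

Let $T$ be a finite tree with root $r$, and let $\mathcal C(t)$ be the set of children of $t$. The height $h_t$ is the number of nodes on a longest path from $t$ down to a leaf, and $D=h_r$. An *antichain* is a set of nodes none of which descends from another.

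Node $t$ carries a Polish space $\mathsf X_t=(\prod_{c\in\mathcal C(t)}\mathsf X_c)\times\widetilde{\mathsf X}_t$, with elements $x_t$. An empty product is a single point. For a probability measure $\nu$ and a bounded $g\ge0$, let $\Psi_g(\nu)=g\nu/\nu(g)$, with the convention $\Psi_g(\nu)=\nu$ if $\nu(g)=0$.

A *model* specifies at each node a proposal kernel $q_t$ from $\prod_c\mathsf X_c$ to $\widetilde{\mathsf X}_t$, and bounded nonnegative weights $u_t$ on $\prod_c\mathsf X_c$ and $w_t$ on $\mathsf X_t$. Its targets are
$$
\eta_t=\Psi_{u_t}\Big(\bigotimes_{c\in\mathcal C(t)}\pi_c\Big)\otimes q_t,\qquad \pi_t=\Psi_{w_t}(\eta_t). \tag{1}
$$
We assume that the normalizers are positive, and scale the weights so that $(\bigotimes_c\pi_c)(u_t)=\eta_t(w_t)=1$. The algorithm does not depend on this scaling. The aim is to estimate $\pi(f)$, where $\pi=\pi_r$. Throughout, a *test function* $f$ is measurable with values in $[0,1]$.

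### 2.2 Divide-and-Conquer SMC

Working from the leaves to the root, the algorithm does the following at each node $t$.

1. Form $\widehat\eta_t=\Psi_{u_t}(\bigotimes_{c\in\mathcal C(t)}\widehat\pi_c)\otimes q_t$.
2. Draw $x_t^1,\dots,x_t^N$ independently from $\widehat\eta_t$.
3. Return $\widehat\pi_t=\Psi_{w_t}(N^{-1}\sum_i\delta_{x_t^i})$.

With $u_t\equiv1$ this is Algorithm 2 of Lindsten et al. (2017) with multinomial resampling. A general $u_t$ gives their mixture sampling variant. Our upper bounds cover both.

Write
$$
\mathcal E(f)=\big(\mathbb E|\widehat\pi_r(f)-\pi(f)|^2\big)^{1/2}.
$$
Along a sequence of pairs $(T,N)$, the algorithm is *uniformly consistent* for a class of models if the supremum of $\mathcal E(f)$ over the class and over test functions tends to zero.

### 2.3 Related work

Proposition 2 of Lindsten et al. (2017) gives consistency without a rate. Kuntz, Crucinio and Johansen (2024) add strong laws, $L^p$ inequalities, an $O(1/N)$ bias bound and a central limit theorem. These concern a fixed tree, with constants produced by induction over its nodes.

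The closest earlier result is Corollary 2.1 of Corenflos, Chopin and Särkkä (2022). Like Ding and Gandy (2018), they apply D&C-SMC to smoothing. For normalized weights bounded by $\Omega$ and a balanced binary tree with $n$ leaves, they bound the $L^p$ error by $O(n^{2+\log_2\Omega}N^{-1/2})$. This gives consistency when $N\gg n^{4+2\log_2\Omega}$. For a related estimator in combinatorial counting, Vatsa and Eiers (2026) obtain guarantees with a population linear in the number of sampled nodes.

For chains, stability theory goes back to Del Moral and Guionnet (2001); see also Cérou, Del Moral and Guyader (2011). Condition (S1) below is a tree version of the regularity conditions used there, and our interpolation refines the usual telescoping decomposition of the error.

Condition (S2) is a form of the spectral independence of Anari, Liu and Oveis Gharan (2020). The idea of using it to control a measure-valued process comes from the localization schemes of Chen and Eldan (2022). Our deletion process rests on the classical fact that empirical measures form a reverse martingale. The lower bound in Proposition 3 uses selection against variance in offspring number, a mechanism described by Gillespie (1974).

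## 3 Theoretical properties

### 3.1 Bounded weights

Our first result needs only the boundedness assumption of Lindsten et al.

**Proposition 1.** *Suppose that $\|u_t\|_\infty\|w_t\|_\infty\le\Omega$ for all $t$, and put*
$$
R=\Big(\Omega^D\sum_{t\in T}\Omega^{h_t}\Big)^{1/2}.
$$

*(a) If $N\ge160D^2\Omega R$, then for every test function $f$ and every $y>0$,*
$$
\mathbb P\Big(|\widehat\pi_r(f)-\pi(f)|>\frac{20DR}{N}+y\Big)\le 3\exp\Big(-\frac{Ny^2}{48D\Omega^D}\Big)+4|T|\exp\Big(-\frac{N}{3072D^3\Omega^{D+2}}\Big).
$$

*(b) For fixed $\Omega>1$, the algorithm is uniformly consistent for this class if $N/(D^4R)\to\infty$, and only if $N/\Omega^D\to\infty$.*

If every node has at most $d$ children, then $R\le\sqrt D\,(\Omega\max\{\Omega,d\})^{D/2}$. For $\Omega\ge d$, the two conditions in (b) therefore differ by at most a factor $D^{9/2}$.

*Example (Binary trees).* On a complete binary tree with $n$ leaves and $\Omega\ge2$, it suffices that $N\gg n^{\log_2\Omega}\log^{9/2}n$, and the exponent of $n$ is optimal. For $\Omega<2$, it suffices that $N\gg n^{(1+\log_2\Omega)/2}\log^{9/2}n$.

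### 3.2 Stable models

By Proposition 1(b), removing the exponential dependence on $D$ requires a further assumption. Let $A$ be an antichain and $\nu=(\nu_t)_{t\in A}$ a family of probability measures on the spaces $\mathsf X_t$. Let $\pi^\nu$ be the root measure produced by (1) when $\eta_t$ is replaced by $\nu_t$ for $t\in A$. We write $\pi^\nu[f\mid x_t]$ for conditional expectation under $\pi^\nu$.

For $K,\Lambda\ge1$, a model is *$(K,\Lambda)$-stable* if its weights are strictly positive and the following hold for all $A$ and $\nu$.

- **(S1)** For each $t\in A$, the law of $x_t$ under $\pi^\nu$ is at most $K\nu_t$.
- **(S2)** For every bounded $f$, $\ \sum_{t\in A}\operatorname{Var}_{\pi^\nu}(\pi^\nu[f\mid x_t])\le\Lambda\operatorname{Var}_{\pi^\nu}(f)$.

When the blocks $x_t$, $t\in A$, are independent, (S2) holds with $\Lambda=1$ by orthogonality. Section 4 verifies both conditions for dependent models.

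The relevant size of the tree is $B=B_r$, where
$$
B_t=1+\Big(\sum_{c\in\mathcal C(t)}B_c^2\Big)^{1/2}. \tag{2}
$$
By induction, $B\ge\max\{D,\sqrt{|T|}\}$. A chain has $B=|T|$, and a complete $d$-ary tree has $B=\sum_{k=0}^{D-1}d^{k/2}$.

**Proposition 2.** *Let the model be $(K,\Lambda)$-stable and let $f$ be a test function.*

*(a) For all $N\ge1$ and $y>0$,*
$$
\mathbb P\Big(|\widehat\pi_r(f)-\pi(f)|>\frac{10K\sqrt\Lambda\,B}{N}+y\Big)\le3\exp\Big(-\frac{Ny^2}{24K\Lambda D}\Big). \tag{3}
$$
*In particular,*
$$
\mathcal E(f)\le9\sqrt{K\Lambda D/N}+10K\sqrt\Lambda\,B/N. \tag{4}
$$

*(b) Suppose also that $\sum_{t\in A}\operatorname{Var}_{\pi^\nu}(\pi^\nu[f\mid x_t])^{1/2}\le J$ for all $A$ and $\nu$, and that $N\ge2\max\{K,\log|T|\}$. Then $10K\sqrt\Lambda B$ can be replaced by $20KJD$ in (3) and (4).*

The dependence on $T$ and $N$ in (4) cannot be improved, whatever the shape of the tree.

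**Proposition 3.** *There is a universal $c>0$ with the following property. For every $T$ and $N$, there are a $(3,1)$-stable model with $u_t\equiv1$ and $w_t\le3/2$, and a test function $f$, such that*
$$
\mathcal E(f)\ge c\min\Big\{1,\sqrt{D/N}+B/N\Big\}.
$$

For fixed $K\ge3$ and $\Lambda\ge1$, the algorithm is thus uniformly consistent for stable models **if and only if $N/B\to\infty$**. Propositions 1 and 3 also settle the case of bounded height without any stability assumption. For fixed $\Omega\ge3/2$, the necessary and sufficient condition there is $N/\sqrt{|T|}\to\infty$.

## 4 Applications

We consider targets of the form
$$
\pi(dz)\propto\prod_v g_v(z_v)\lambda_v(dz_v)\prod_{\{v,v'\}}\psi_{vv'}(z_v,z_{v'}), \tag{5}
$$
where the second product runs over the edges of a graph. The variable $z_v$ is proposed from the probability measure $\lambda_v$. All factors are positive, with
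$$
\sup g_v\le\kappa_0\inf g_v,\qquad \sup\psi_{vv'}\le\kappa\inf\psi_{vv'}.
$$
We fix $\kappa_0\ge3$ and $\kappa\ge1$, and put $\theta=(\kappa-1)/(\kappa+1)$.

### 4.1 State-space models

Let the graph be a path with $n=2^{D-1}\ge2$ vertices, and let $T$ be the tree of dyadic intervals. Leaf $v$ has weight proportional to $g_v$. An internal node introduces the edge between its two halves, through either $u_t$ or $w_t$.

**Proposition 4.** *For these models, with $C$ depending only on $\kappa_0$ and $\kappa$,*
$$
\mathcal E(f)\le C\Big(\sqrt{\frac{\log n}{N}}+\frac{\sqrt n}{N}\Big).
$$
*The second term can be omitted if $f$ depends on a single $z_v$. Uniform consistency holds if and only if $N/\sqrt n\to\infty$. For functions of a single variable, it holds if and only if $N/\log n\to\infty$.*

### 4.2 Hierarchical models

Now let both the graph and $T$ be the complete $d$-ary tree of height $D$, with $d\ge2$ fixed. Node $t$ proposes $z_t$ and uses $u_t\equiv1$ and $w_t\propto g_t(z_t)\prod_c\psi_{tc}(z_t,z_c)$.

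**Proposition 5.** *Suppose that $d\theta^2\ne1$. The algorithm is uniformly consistent for these models if and only if*
$$
N\big/\max\{\sqrt d,\;d\theta\}^D\to\infty.
$$

The exponent changes at $d\theta^2=1$, the threshold of Kesten and Stigum (1966). Below it, the interactions affect the worst-case number of particles only by a constant factor.

## 5 Discussion

For stable models, the height $D$ and the size $B$ determine the worst-case accuracy of D&C-SMC. On complete $d$-ary trees, far fewer particles than nodes are needed. Marginal smoothing needs only $N\gg\log n$.

Some cases remain open. We treat multinomial resampling only, whereas the qualitative result of Lindsten et al. also allows residual resampling. Proposition 1 does not identify the optimal exponent when $\Omega<d$, and Proposition 5 omits the critical case. Finally, the blocks of a two-dimensional lattice have growing boundaries, so (S1) cannot be expected to hold there with a constant independent of the lattice size.

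## Appendix A: Proofs

### A.1 An interpolating process

Put $\rho_r=1$ and $\rho_c=\rho_tB_c/(B_t-1)$ for $c\in\mathcal C(t)$. At an internal node, (2) gives
$$
\sum_c\rho_c^2=\rho_t^2,\qquad \rho_tB_t=\rho_t+\sum_c\rho_cB_c,\qquad \frac{B_t}{\rho_t}=\frac1{\rho_t}+\frac{B_c}{\rho_c}.
$$
Telescoping these identities shows that, for every antichain $A$ and every root-to-leaf path $P$,
$$
\sum_{t\in A}\rho_t^2\le1,\qquad\sum_{t\in T}\rho_t=B,\qquad\sum_{t\in P}\frac1{\rho_t}=B. \tag{6}
$$
Define $a_t=1/D+1/(B\rho_t)$. Then
$$
\sum_{t\in P}a_t\le2,\qquad \frac1{a_t}\le\min\{D,B\rho_t\}. \tag{7}
$$

Fix $M>N$. We construct a continuous-time process in which each node is *unstarted*, *active* or *complete*. Active and complete nodes hold particles. In any state, define recursively
$$
\alpha_t=\bigotimes_{c\in\mathcal C(t)}\mu_c,\qquad
\beta_t=\begin{cases}\Psi_{u_t}(\alpha_t)\otimes q_t,&t\text{ unstarted},\\ \text{the empirical measure of the particles at }t,&\text{otherwise},\end{cases}\qquad
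\mu_t=\Psi_{w_t}(\beta_t).
$$
Initially all nodes are unstarted, so $\beta_t=\eta_t$ and $\mu_t=\pi_t$. An unstarted node is *ready* if all its children are complete. There are two kinds of event.

- **Start.** A ready node immediately draws $M$ independent particles from $\beta_t$ and becomes active. At time zero the leaves do so one after another, in a fixed order.
- **Deletion.** An active node $t$ with $m$ particles deletes a uniformly chosen one at rate $m(m-1)/(Na_t)$. It becomes complete when $N$ remain.

The active nodes always form an antichain. Deletions ignore the values of the particles, so the survivors at a node are $N$ independent draws from the measure used at its start. Hence, for every $M$, the value of $\mu_r$ at the time $\tau$ when the root completes has the law of $\widehat\pi_r$.

**Lemma 1.** *If $N\ge2\log|T|$, then $\mathbb P(\tau>10)\le e^{-N}$.*

*Proof.* Node $t$ is active for a time
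$$
\Gamma_t=\sum_{m=N+1}^M \frac{Na_t}{m(m-1)}E_{t,m},
$$
where the $E_{t,m}$ are independent standard exponentials. Moreover $\tau=\max_P\sum_{t\in P}\Gamma_t$.

We have $a_t\le2$, $\sum_{m>N}1/(m(m-1))=1/N$, and $(1-x)^{-1}\le4^x$ on $[0,1/2]$. Therefore
$$
\mathbb Ee^{N\Gamma_t/4}=\prod_{m=N+1}^M\Big(1-\frac{N^2a_t}{4m(m-1)}\Big)^{-1}\le4^{Na_t/4}.
$$
By (7), Markov's inequality and a union bound over paths, $\mathbb P(\tau>10)\le|T|2^Ne^{-5N/2}\le e^{-N}$. ∎

We next compute the effect of one event. Let $\zeta$ be one of the measures $\alpha_s,\beta_s,\mu_s$, and let $f$ be a test function on its space. Consider a state in which all normalizers are positive, and a ready or active node $t$.

If $\zeta$ is computed from $\beta_t$ in the recursion above, then $\zeta(\cdot)=\beta_t(Q\,\cdot)/\beta_t(Q1)$ for a nonnegative kernel $Q$. This kernel does not involve $\beta_t$ and leaves the coordinate $x_t$ unchanged. Put
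$$
G_t=\frac{Q1}{\beta_t(Q1)},\qquad H_t=\frac{Q(f-\zeta(f))}{\beta_t(Q1)}=G_t\cdot\zeta[f-\zeta(f)\mid x_t].
$$
These are the densities, with respect to $\beta_t$, of the $x_t$-marginals of $\zeta$ and of $(f-\zeta(f))\zeta$. If $\zeta$ is not computed from $\beta_t$, put $G_t=1$ and $H_t=0$.

In both cases $\beta_t(G_t)=1$, $\beta_t(H_t)=0$ and $|H_t|\le G_t$. Replacing $\beta_t$ by a probability measure $\beta'$ with $\beta'(G_t)>0$ changes $\zeta(f)$ by
$$
\Delta=\beta'(H_t)/\beta'(G_t). \tag{8}
$$
Write $v_t=\beta_t(H_t^2)$ and $\chi_t=\beta_t((G_t-1)^2)$.

**Lemma 2.** *Fix $\zeta$, $f$, and a set of "good" states that contains the initial state and in which all normalizers are positive. Suppose that, in every good state, $G_t\le K\le N/2$ holds $\beta_t$-almost everywhere for all ready or active $t$, and*
$$
\sum_{t\text{ active}}v_t\le V,\qquad\sum_{t\text{ active}}\frac{\sqrt{v_t\chi_t}}{a_t}\le W.
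$$
*Stop the process at time $10$, or just after the first event that leaves the good set if this comes earlier. Let $\zeta^0$ and $\zeta^*$ be the initial and stopped values of $\zeta$. Then, for $y>0$,*
$$
\limsup_{M\to\infty}\mathbb P\Big(|\zeta^*(f)-\zeta^0(f)|>\frac{20W}N+y\Big)\le2\exp\Big(-\frac{Ny^2}{80DV+4Ky}\Big).
$$

*Proof.* At a start, $\beta'$ is the empirical measure of $M$ draws from $\beta_t$. Since $|\Delta|\le1$, (8) gives
$$
|\Delta|\le|\beta'(H_t)|+|\beta'(G_t)-1|.
$$
This also holds when $\beta'(G_t)=0$. All starts together therefore contribute at most $2K|T|/\sqrt M$ in expected absolute value.

At a deletion from $m$ particles, $\beta'=(m\beta_t-\delta_X)/(m-1)$ with $X\sim\beta_t$. Thus
$$
\Delta=-\frac{H_t(X)}{m-G_t(X)},\qquad m-G_t(X)\ge m/2.
$$
Conditionally on the current state, $|\Delta|\le2K/N$ and $\mathbb E\Delta^2\le4v_t/m^2$. Subtracting $\beta_t(H_t)/(m-1)=0$ and using the Cauchy–Schwarz inequality, we also get
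$$
|\mathbb E\Delta|=\Big|\beta_t\Big(\frac{H_t(G_t-1)}{(m-G_t)(m-1)}\Big)\Big|\le\frac{2\sqrt{v_t\chi_t}}{m(m-1)}.
$$

Multiply these bounds by the deletion rates, sum over the active nodes and integrate up to the stopping time. The sum of the deletion increments has a continuous compensator of absolute value at most $20W/N$. The compensated sum is a martingale with jumps at most $b=2K/N$. As $1/a_t\le D$, its predictable quadratic variation is at most $\sigma^2=40DV/N$.

A martingale started at zero, with jumps at most $b$ and predictable quadratic variation at most $\sigma^2$, reaches absolute value $y$ with probability at most $2\exp\{-y^2/(2\sigma^2+2by)\}$ (Freedman, 1975; van de Geer, 1995, Lemma 2.1). Apply this with $y-\epsilon$ in place of $y$, let $M\to\infty$, and then let $\epsilon\to0$. ∎

### A.2 Proof of Proposition 1

**(a)** We may assume $y<1$. Call a state good if $\alpha_s(u_s)$ and $\beta_s(w_s)$ are at least $1-1/(4D)$ for all $s$. Put $\omega=\Omega(1-1/(4D))^{-2}$. By Bernoulli's inequality, $\omega^h\le2\Omega^h$ for $h\le D$.

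In a good state, $\mu_s\le\omega\beta_s$ for every $s$, and $\mu_s\le\omega\,\alpha_s\otimes q_s$ for unstarted $s$. Taking marginals along a path gives $G_t\le\omega^D\le2\Omega^D$.

For a bounded $\varphi$ on $\mathsf X_s$, let $\varphi^{(t)}$ be the density with respect to $\beta_t$ of the $x_t$-marginal of $\varphi\mu_s$. Let $T_s$ be the subtree rooted at $s$. We claim that
$$
\sum_{t\in T_s\text{ active}}\operatorname{Var}_{\beta_t}(\varphi^{(t)})\le\omega^{h_s}\operatorname{Var}_{\mu_s}(\varphi)+\mu_s(\varphi)^2\sum_{t\in T_s}\omega^{h_t}. \tag{9}
$$
If $s$ is complete, the left side is zero. If $s$ is active, it is at most $\omega\mu_s(\varphi^2)$, which suffices.

Let $s$ be unstarted. The density $\varphi'$ of $\varphi\mu_s$ with respect to $\alpha_s\otimes q_s$ has second moment at most $\omega\mu_s(\varphi^2)$ under that measure. The $x_c$-marginal of $\varphi\mu_s$ is $\varphi_c\mu_c$, where $\varphi_c=(\alpha_s\otimes q_s)[\varphi'\mid x_c]$. The $x_c$ are independent under $\alpha_s$, so Bessel's inequality gives
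$$
\sum_c\operatorname{Var}_{\mu_c}(\varphi_c)\le\omega\big\{\operatorname{Var}_{\mu_s}(\varphi)+\mu_s(\varphi)^2\big\}.
$$
Since $\mu_c(\varphi_c)=\mu_s(\varphi)$, the claim follows by induction on $h_s$. The same proof works with $\beta_s$ or $\alpha_s$ in place of $\mu_s$, omitting one or both weights at $s$.

Taking $\varphi=f-\zeta(f)$ and $\varphi=1$ in (9) gives, for every $\zeta$ and $f$,
$$
\sum_{t\text{ active}}v_t\le\Omega^D/2,\qquad\sum_{t\text{ active}}\chi_t\le2\sum_{t\in T}\Omega^{h_t}.
$$
Because $R\ge\max\{\Omega^D,\sqrt{|T|}\}$, the assumption on $N$ implies $N\ge4\Omega^D$ and $N\ge2\log|T|$. By (7) and the Cauchy–Schwarz inequality, Lemma 2 applies with $K=2\Omega^D$, $V=\Omega^D/2$ and $W=DR$. For $y\le1$ it yields
$$
\limsup_{M\to\infty}\mathbb P\Big(|\zeta^*(f)-\zeta^0(f)|>\frac{20DR}N+y\Big)\le2\exp\Big(-\frac{Ny^2}{48D\Omega^D}\Big). \tag{10}
$$

Each weight has mean one, so its supremum lies in $[1,\Omega]$. If the process stops in a bad state, then one of the $2|T|$ quantities $\alpha_s(u_s/\|u_s\|_\infty)$ and $\beta_s(w_s/\|w_s\|_\infty)$ has moved by more than $1/(4D\Omega)$. Since $20DR/N\le1/(8D\Omega)$, we can apply (10) with $y=1/(8D\Omega)$. In the limit, a bad stop has probability at most $4|T|\exp\{-N/(3072D^3\Omega^{D+2})\}$.

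If there is no bad stop and $\tau\le10$, then $\mu_r^*$ is the output of the algorithm. Lemma 1 and (10) with $\zeta=\mu_r$ now prove (a).

**(b)** Put $\xi=R/\Omega^D\ge1$. Then $|T|\le\Omega^D\xi^2$, so $\log|T|\le(2+\log\Omega)D\xi$. On the other hand,
$$
\frac{N}{D^3\Omega^D}=D\xi\cdot \frac{N}{D^4R}.
$$
If $N/(D^4R)\to\infty$, part (a) therefore applies eventually, and both $20DR/N$ and the probability bound tend to zero for each fixed $y$.

For necessity, place a uniform variable $z\in[0,1]$ at the end of a longest path. Let $w_t=\Omega\mathbf 1\{z\le\Omega^{-h_t}\}$ on that path, and let all other weights be one. The function $f=\mathbf 1\{z\le\Omega^{-D}\}$ has $\pi(f)=1$. However, $\widehat\pi_r(f)=0$ with probability at least $(1-\Omega^{-D})^N$, and this tends to zero only if $N/\Omega^D\to\infty$. ∎

### A.3 Proof of Proposition 2

Declare all states good and take $\zeta=\mu_r$. In any state, let $A$ consist of the highest nodes among those that are ready, active or complete. This antichain contains every ready or active node, and $\mu_r=\pi^\nu$ with $\nu_t=\beta_t$ for $t\in A$. By (S1),
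$$
G_t\le K,\qquad\chi_t\le K,\qquad v_t\le K\operatorname{Var}_{\pi^\nu}(\pi^\nu[f\mid x_t]).
$$
By (S2) we may take $V=K\Lambda/4$. By (6), (7) and the Cauchy–Schwarz inequality,
$$
\sum_{t\text{ active}}\frac{\sqrt{v_t\chi_t}}{a_t}\le B\sqrt K\sum_{t\text{ active}}\rho_t\sqrt{v_t}\le B\sqrt{KV}=\tfrac12K\sqrt\Lambda\,B.
$$

Inequality (3) is trivial unless $y<1$ and $N>10K\sqrt\Lambda B$. In that case $N\ge2\max\{K,\log|T|\}$, and Lemmas 1 and 2 bound its left side by
$$
2\exp\Big(-\frac{Ny^2}{20K\Lambda D+4K}\Big)+e^{-N}.
$$
This proves (3), and integrating the tail gives (4). For (b), use $1/a_t\le D$ instead, which allows $W=KJD$. ∎

### A.4 Proof of Proposition 3

It suffices to obtain the terms $\min\{1,\sqrt{D/N}\}$ and $\min\{1,B/N\}$ from separate models.

**The variance term.** Let all weights be one, and let $f$ be a fair Bernoulli variable proposed at the end of a longest path. This model is $(1,1)$-stable. The estimate of $\pi(f)$ results from $D$ successive binomial samplings, so
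$$
\mathcal E(f)^2=\tfrac14\{1-(1-1/N)^D\}\ge\tfrac18\min\{1,D/N\}. \tag{11}
$$

**A model for the bias term.** Each leaf $t$ proposes a standard normal variable $Y_t$. At internal nodes put $Y_t=\sum_c(\rho_c/\rho_t)Y_c$. Every node also proposes an independent fair sign $\varepsilon_t$, and
$$
u_t=1,\qquad w_t=1+\tfrac12\varepsilon_t\mathbf 1\{Y_t>0\}.
$$
The average of $w_t$ over $\varepsilon_t$ is one. Consequently $Y_t$ has the standard normal law $\mathcal N$ under both $\eta_t$ and $\pi_t$. For the same reason, under any $\pi^\nu$ the blocks $x_t$, $t\in A$, are independent with laws $\Psi_{w_t}(\nu_t)$.

The model is thus $(3,1)$-stable. So is its restriction to any subtree $T_t$, whether or not $w_t$ is replaced by one. With that replacement, $\widehat\eta_t$ is the conditional mean of the output.

By (4), Jensen's inequality and $h_t\le B_t\le B$, there is a universal $C_0\ge2$ such that $N\ge C_0B$ implies
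$$
\mathbb E|\widehat\eta_t(Y_t\in I)-\mathcal N(I)|\le0.01,\qquad\mathbb E|\widehat\pi_t(Y_t\in I)-\mathcal N(I)|\le0.01 \tag{12}
$$
for all $t$ and all Borel sets $I$. Assume for now that $N\ge C_0B$.

**The bias at one node.** Condition on $\widehat\eta_t$. Let $S$ be the total weight of particles $2,\dots,N$, and put $\phi(w)=w/(w+S)$. By exchangeability, for bounded $F$,
$$
\mathbb E[\widehat\pi_t(F(Y_t))\mid\widehat\eta_t]=\widehat\eta_t(kF(Y_t)),\qquad\widehat\eta_t(k)=1.
$$
Here $k$ equals $k_0=N\mathbb E\phi(1)$ on $\{Y_t\le0\}$, and $k_1=\frac N2\mathbb E[\phi(\frac12)+\phi(\frac32)]$ on $\{Y_t>0\}$.

For $w\in[\frac12,\frac32]$ we have $S\ge N/4$ and $w+S\le3N/2$. Hence $-\phi''(w)=2S/(w+S)^3\ge4/(27N^2)$, which gives $k_0-k_1\ge1/(54N)$. If $F$ is nondecreasing, then
$$
\begin{aligned}
\widehat\eta_t(F(Y_t))-\widehat\eta_t(kF(Y_t))&=(k_0-k_1)\operatorname{Cov}_{\widehat\eta_t}\big(F(Y_t),\mathbf 1\{Y_t>0\}\big)\\
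&\ge\frac{\widehat\eta_t(Y_t>1)\,\widehat\eta_t(Y_t\le0)}{54N}\,\{F(1)-F(0)\}.
\end{aligned}
$$
By (12), the numerator has mean at least $1/20$. Let $P_t$ and $\bar P_t$ be the laws of $Y_t$ under the mean measures $\mathbb E\widehat\pi_t$ and $\mathbb E\widehat\eta_t$. We have shown that, for bounded nondecreasing $F$,
$$
\bar P_t(F)-P_t(F)\ge\frac{F(1)-F(0)}{1080N}. \tag{13}
$$

**Adding the biases.** List the nodes as $t_1,\dots,t_{|T|}$, children before parents. Let $Z_j=\sum_t\rho_tY_t^*$ be a sum of independent terms of two kinds:

- one for each highest node $t$ of $\{t_1,\dots,t_j\}$, with $Y_t^*\sim P_t$;
- one for each leaf $t$ outside this set, with $Y_t^*\sim\mathcal N$.

Then $Z_0\sim\mathcal N$ and $Z_{|T|}\sim P_r$.

The populations of distinct children are independent, so $\mathbb E\widehat\eta_t=(\bigotimes_c\mathbb E\widehat\pi_c)\otimes q_t$. For $t=t_j$ it follows that
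$$
Z_{j-1}\overset d=U+\rho_t\bar Y,\qquad Z_j\overset d=U+\rho_tY^*,
$$
where $\bar Y\sim\bar P_t$ and $Y^*\sim P_t$ are independent of the sum $U$ of the other terms.

By (13), the $Z_j$ decrease stochastically. Together with (12), this gives
$$
\mathbb P(|Z_{j-1}|>2)\le\mathbb P(Z_0>2)+\mathbb P(Z_{|T|}<-2)<0.06,\qquad\mathbb P(|\bar Y|>2)<0.06.
$$
As $\rho_t\le1$, we obtain $\mathbb P(|U|\le4)\ge1/2$.

Let $\Phi$ be the standard normal distribution function. Apply (13) to $F(y)=\mathbb E\Phi(U+\rho_ty)$, for which $F(1)-F(0)\ge\rho_t\Phi'(5)/2$. Summing over $j$ and using (6), we find for $f=\Phi(Y_r)$ that
$$
\pi(f)-\mathbb E\widehat\pi_r(f)\ge\frac{\Phi'(5)}{2160}\,\frac BN. \tag{14}
$$

**The case $N<C_0B$.** If $N<2C_0$, then (11) already gives a constant lower bound. Otherwise, remove leaves one at a time until the size $B'$ of the remaining tree is at most $N/C_0$. By (2), each removal lowers the size by at most one, so $B'\ge N/(2C_0)$. Use the model above on the remaining tree, with one-point spaces and unit weights at the removed nodes. Then (14) gives a constant lower bound. ∎

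### A.5 Proofs of Propositions 4 and 5

The following lemma uses standard arguments. The contraction constant goes back to Birkhoff (1957).

**Lemma 3.** *Let $(Y_v)$ be a Markov random field on a finite tree, with arbitrary finite nonzero vertex measures and positive edge factors satisfying $\sup\psi\le\kappa\inf\psi$. Functions of $Y_v$ and of $Y_{v'}$ have correlation at most $\Theta_{vv'}=\theta^{\operatorname{dist}(v,v')}$. Moreover, for bounded $f$,*
$$
\sum_v\operatorname{Var}(\mathbb E[f\mid Y_v])\le\|\Theta\|\operatorname{Var}(f),
$$
*where $\|\cdot\|$ is the operator norm. For a path, $\|\Theta\|\le\kappa$. For a rooted tree of height at most $D$ with at most $d$ children per vertex, $\|\Theta\|\le(\sum_{k=0}^{D-1}(\theta\sqrt d)^k)^2$.*

*Proof.* Along a path, in either direction, the variables form a Markov chain with kernels proportional to $\psi(y,y')m(dy')$ for some measure $m$. The density of one row of such a kernel with respect to another has mean one and lies in an interval $[a,\kappa^2a]$. For $\kappa>1$, convexity bounds the total variation distance between the rows by
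$$
\frac{(1-a)(\kappa^2a-1)}{(\kappa^2-1)a}\le\theta.
$$
For $\kappa=1$ the rows coincide.

Let $P$ be conditional expectation given $Y_v$, acting on functions of $Y_{v'}$. Both $P$ and its adjoint contract oscillations by the factor $\Theta_{vv'}$. For a bounded centred $g$ of unit $L^2$ norm, the spectral theorem and Jensen's inequality give
$$
\|Pg\|_2^{2k}\le\langle g,(P^*P)^kg\rangle\le\Theta_{vv'}^{2k}\operatorname{osc}(g).
$$
Letting $k\to\infty$ proves the correlation bound.

Put $f_v=\mathbb E[f\mid Y_v]-\mathbb Ef$. Then $\|\sum_vf_v\|_2^2\le\|\Theta\|\sum_v\|f_v\|_2^2$. Also,
$$
\sum_v\|f_v\|_2^2=\operatorname{Cov}\Big(f,\sum_vf_v\Big)\le\operatorname{Var}(f)^{1/2}\Big\|\sum_vf_v\Big\|_2.
$$
Together these prove the variance bound.

On a path, the row sums of $\Theta$ are at most $(1+\theta)/(1-\theta)=\kappa$. On a rooted tree, let $\mathsf E$ be the parent-to-child adjacency matrix. Then $\mathsf E\mathsf E^\top$ is diagonal with entries at most $d$, so $\|\mathsf E\|\le\sqrt d$. With $\mathsf F=\sum_{k=0}^{D-1}\theta^k\mathsf E^k$, we have $\Theta\le\mathsf F^\top\mathsf F$ entrywise, by keeping only the term from the lowest common ancestor. The last assertion follows. ∎

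**Upper bounds.** In both applications, $\pi^\nu$ is a Markov random field on the graph obtained by contracting each block $x_t$, $t\in A$, to a single vertex. The contracted graph is a path in Section 4.1. In Section 4.2 it is a rooted tree of height at most $D$ with at most $d$ children per vertex. Lemma 3 therefore gives (S2).

The density of $x_t$ with respect to $\nu_t$ depends on $x_t$ only through $w_t$ and the factors on edges leaving the block. Its supremum is thus at most $\kappa_0\kappa^3$ times its infimum in Section 4.1, and at most $\kappa_0\kappa^{d+1}$ times its infimum in Section 4.2. This gives (S1) with these values of $K$.

For Proposition 4, apply (4) with $\Lambda=\kappa$, $D=1+\log_2n$ and $B=O(\sqrt n)$. If $f$ depends on one variable, the correlation bound gives $J=\kappa/2$ in Proposition 2(b). The resulting bound is $O(\sqrt{D/N})$ when $N\ge2\max\{K,D\}$, and for smaller $N$ that estimate is trivial.

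For Proposition 5, $B=O(d^{D/2})$. If $d\theta^2<1$, then $\Lambda=O(1)$. If $d\theta^2>1$, then $\Lambda=O((d\theta^2)^D)$, and since $\theta<1$,
$$
\sqrt\Lambda\,B=O((d\theta)^D),\qquad\Lambda D=O((d\theta)^D). \tag{15}
$$
In both cases sufficiency follows from (4).

**Lower bounds without interaction.** The model behind (11) belongs to both classes. Hence $N/D\to\infty$ is necessary, even for functions of one variable.

Next let each of the $n$ leaves of $T$ carry a sign $z_v$, with
$$
\lambda_v(+1)=3/4,\qquad g_v(+1)=1,\qquad g_v(-1)=3. \tag{16}
$$
The leaf target is uniform. If a fraction $x$ of the particles at $v$ equal $+1$, then $\widehat\pi_v(+1)=x/(3-2x)$. This function has second derivative at least $4/9$, and $x$ has mean $3/4$ and variance $3/(16N)$. It follows that
$$
\mathbb E\widehat\pi_v(z_v)\ge\frac1{12N}. \tag{17}
$$

Let all other factors be one. Under $\pi$ the leaf signs are independent and fair. Under $\mathbb E\widehat\pi_r$ they are independent with mean at least $1/(12N)$. If $n\to\infty$ and $N=O(\sqrt n)$, stochastic comparison and the central limit theorem show that the bias for $f=\mathbf 1\{\sum_vz_v>0\}$ stays bounded away from zero. Bounded $n$ is covered by (11). Thus $N/\sqrt n\to\infty$ is necessary.

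This completes the proof of Proposition 4, and of Proposition 5 when $d\theta^2<1$.

**The lower bound when $d\theta^2>1$.** Keep (16) at the leaves. At internal nodes let $z_t$ be a uniformly proposed sign with $g_t=1$, and let every edge factor be $\psi(z,z')=1+\theta zz'$. All targets $\pi_t$ are invariant under a global change of sign.

Put $\sigma_t=\widehat\pi_t(z_t)$, let $e_h$ be its mean at a node of height $h$, and put $\delta_h=(d\theta)^h/N$. Constants below depend only on $d$ and $\theta$. Applying (3) and (15) to the subtree at $t$ gives
$$
\mathbb E|\sigma_t|^3\le C\delta_{h_t}^{3/2}\qquad\text{whenever }\delta_{h_t}\le1. \tag{18}
$$

Let $t$ have height $h+1$, and condition on the outputs of its children. Under $\widehat\eta_t$, the signs $z_t$ and $z_c$, $c\in\mathcal C(t)$, are independent, with means $0$ and $\sigma_c$. Therefore
$$
\Xi:=\frac{\widehat\eta_t(w_tz_t)}{\widehat\eta_t(w_t)}=\tanh\Big(\sum_c\operatorname{artanh}(\theta\sigma_c)\Big)=\theta\sum_c\sigma_c+O\Big(\sum_c|\sigma_c|^3\Big).
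$$

Let $\xi_1$ and $\xi_2$ be the averages over the $N$ particles of $w_t(z_t-\Xi)/\widehat\eta_t(w_t)$ and of $w_t/\widehat\eta_t(w_t)-1$. Both are averages of bounded, centred, independent variables, and $1+\xi_2$ is bounded away from zero. We have
$$
\sigma_t-\Xi=\frac{\xi_1}{1+\xi_2}=\xi_1-\xi_1\xi_2+\frac{\xi_1\xi_2^2}{1+\xi_2}.
$$
The first term has conditional mean zero, and the last has conditional mean $O(N^{-3/2})$. The conditional mean of $N\xi_1\xi_2$ is $\widehat\eta_t(w_t^2(z_t-\Xi))/\widehat\eta_t(w_t)^2$. This is a smooth function of $(\sigma_c)\in[-1,1]^d$ that vanishes at the origin by symmetry, so it is $O(\sum_c|\sigma_c|)$.

Using (18) and $1/N\le\delta_h$, we obtain $e_{h+1}\ge d\theta\,e_h-C\delta_h^{3/2}$ whenever $\delta_h\le1$. Dividing by $\delta_{h+1}=d\theta\,\delta_h$ gives
$$
\frac{e_{h+1}}{\delta_{h+1}}\ge\frac{e_h}{\delta_h}-C\delta_h^{1/2}.
$$
By (17), $e_1/\delta_1\ge1/(12d\theta)$. Since $\delta_h$ grows geometrically, there is a constant $\delta_*\in(0,1]$ such that $e_h\ge\delta_h/(24d\theta)$ whenever $\delta_h\le\delta_*$.

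Take the largest $h\in\{1,\dots,D\}$ with $\delta_h\le\delta_*$. Use this model on the top $h$ levels of $T$, with one-point spaces and unit factors below. The bias for $f=\mathbf 1\{z_r=1\}$ is $e_h/2$, which is at least a constant times $\min\{1,(d\theta)^D/N\}$. If no such $h$ exists, then $N<d\theta/\delta_*$ and (11) gives a constant lower bound. Hence $N/(d\theta)^D\to\infty$ is necessary. ∎
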